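# NO BESSEL CORRECTION OUTSIDE HILBERT SPACE: BIAS AND BURN-IN FOR FRÉCHET VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confidence sequences for Fréchet variance are centred at biased estimates and started after a burn-in. In Euclidean space, Bessel's correction removes the bias from the second observation onwards. We ask which other geometries permit such a correction. A geodesic space admits an unbiased estimator of Fréchet variance, at any sample size, only if it is a convex subset of a Hilbert space. Quantitatively, if the space has diameter one and the Euclidean formula has worst-case bias $\Delta$, then every estimator from $n$ observations has worst-case bias at least $\Delta^{Cn}$, with $C$ universal. No smoothness, curvature bound or uniqueness of means is assumed, and the bound is optimal up to $C$. On a product of $q$ curved spaces it forces a burn-in of order at least $\log q/\log(1/\Delta)$, which is attained on small analytic balls.

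## 1 INTRODUCTION

The Fréchet variance of a random object is the least expected squared distance from a point of its sample space (Fréchet, 1948). Its empirical version is asymptotically normal under uniqueness and entropy conditions (Dubey & Müller, 2019). In a Hilbert space it equals half the expected squared distance between two independent observations, and this identity is Bessel's correction. The closest earlier work on the identity is that of Song & Müller (2026), who show that it becomes an inequality whose direction is the sign of curvature; see also Sturm (2003). Their result concerns one statistic and leaves open whether some other function of the sample is unbiased. Pennec (2019) and McCormack & Hoff (2022) study bias for the Fréchet mean.

Bias determines when sequential monitoring can begin. Building on Howard et al. (2021) and Waudby-Smith et al. (2024), Anonymous (2027) constructs asymptotic confidence sequences from an offline variance estimate, which is biased downwards, and an online one, which is biased upwards. In that paper's torus experiment, online coverage falls from 0.948 to 0.888 as the number of factors rises from five to ten. With $q$ independent factors, bias grows like $q$ and standard error like $\sqrt q$, as in Neyman & Scott (1948). In flat coordinates the bias can be removed exactly. Can it be removed in a curved space, and if not, how long must any procedure wait?

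An expectation is a polynomial in the sampling law (Halmos, 1946), so the question concerns polynomial approximation of Fréchet variance. The usual lower bounds exploit a known singularity of the functional (Lepski et al., 1999; Cai & Low, 2011). Here the functional may be analytic, and a general geodesic space offers no formula for it and no tangent vectors. We construct approximate tangent inner products from the estimator itself, extend them to signed sampling weights, and show that they force the Pythagorean identity.

There are three results. First, we prove an exponential lower bound on bias in every bounded geodesic space that is not Hilbertian, and characterize exact unbiasedness in all geodesic spaces. Second, we match the bound, jointly in sample size and curvature, on small analytic balls. Third, we deduce a universal lower bound on burn-in and determine the burn-in in representative geometries.

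Section 2 defines the targets and the estimator, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A.

## 2 METHODOLOGY

Let $(\mathcal M,d)$ be a geodesic metric space. Geodesics are minimizing and have constant speed on $[0,1]$. Write
$$F_P(m)=\int d(x,m)^2\,dP(x),\qquad V(P)=\inf_{m\in\mathcal M}F_P(m),\qquad W(P)=\frac12\iint d(x,y)^2\,dP(x)\,dP(y).$$
The functional $V$ is concave. We call $\mathcal M$ *Hilbertian* if it is isometric to a convex subset of a Hilbert space. When $\mathcal M$ has diameter one, put
$$\Delta=\sup_P|V(P)-W(P)|,\qquad \beta_n=\inf_{T:\mathcal M^n\to\mathbb R}\ \sup_P\big|\mathbb E_PT(X_1,\dots,X_n)-V(P)\big|. \tag{1}$$
The $X_i$ are independent with law $P$, and both suprema are over finitely supported laws. Thus $\Delta$ is the worst-case bias of the Euclidean estimator $d(X_1,X_2)^2/2$, and $\beta_n$ is the least worst-case bias of any estimator. Since $0\le V\le2W\le1$, we have $\Delta\le1/2$.

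### 2.1 Boundary and burn-in

Let $\mathcal M$ be compact with diameter one. Give $\mathcal M^q$ the squared distance $\sum_jd(x_j,y_j)^2$, and let the observations have a product law $P_1\otimes\dots\otimes P_q$. The target is $V=\sum_jV(P_j)$. Fix $\alpha\in(0,1/2)$ and the normal-mixture boundary
$$b_\alpha(n)=\big[(n+1)\{2\log(1/\alpha)+\log(n+1)\}\big]^{1/2}.$$
An oracle that knows a Fréchet mean observes losses that are sums of $q$ independent variables in $[0,1]$. It can therefore report the radius $\tfrac12\sqrt q\,b_\alpha(n)/n$ from $n=1$ (Howard et al., 2021). We ask when a constant multiple of this radius becomes available without the mean.

**Definition 1** (Optimal burn-in). Fix $A\ge3$. Let $N_q$ be the least $n_0\ge1$ for which some statistics $T_n(X_1,\dots,X_n)$ satisfy, under every product law,
$$\mathbb P\{|T_n-V|\le A\sqrt q\,b_\alpha(n)/n\ \text{ for all }n\ge n_0\}\ge1-\alpha. \tag{2}$$

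The orders obtained below do not depend on $A$ or $\alpha$.

### 2.2 Subset-jackknife estimation

For nonempty $I\subseteq\{1,\dots,n\}$, let $P_I$ be the empirical law of $(X_i)_{i\in I}$. Define
$$J_n=\frac1{n!}\sum_{I\ne\emptyset}(-1)^{n-|I|}|I|^n\,V(P_I). \tag{3}$$
This is a generalized jackknife (Schucany et al., 1971) of the highest possible order. Higher-order jackknives are a standard treatment for incidental parameters (Dhaene & Jochmans, 2015). Formula (3) uses only offline Fréchet variances and is additive over factors. It gives $J_2=d(X_1,X_2)^2/2$. In a Hilbertian space it equals the Bessel-corrected sample variance for every $n\ge2$, by Lemma A.1.

### 2.3 Representative geometries

**Small curved balls.** Fix a real-analytic Riemannian manifold and a point $o$ at which some sectional curvature is nonzero. Let $K_r$ be the closed ball of radius $r/2$ about $o$, with distances divided by $r$. For small $r$ it is geodesically convex and has diameter one. Examples come from spheres, hyperbolic spaces, rotations and affine-invariant covariance matrices.

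**Branching and wrap-around.** The *tripod* consists of three segments of length $1/2$ joined at an endpoint. The *circle* has circumference two and the arc-length metric, so its powers are full flat tori.

## 3 THEORETICAL GUARANTEES

**Theorem 1** (Rigidity and the bias gap). *There is a universal constant $C_0$ with the following property.*

*(i) Every geodesic space of diameter one satisfies*
$$\beta_n\ge\Delta^{C_0n}\qquad\text{for all }n\ge1, \tag{4}$$
*and $\Delta=0$ if and only if the space is Hilbertian.*

*(ii) In any geodesic space, bounded or not, there is a fixed-sample estimator of $V$ that is unbiased at every finitely supported law if and only if the space is Hilbertian.*

Thus either two observations give zero bias, or the bias cannot decay faster than exponentially, even along a subsequence. Part (ii) applies, for example, to multivariate Wasserstein spaces, phylogenetic tree spaces and all non-Euclidean normed spaces.

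The bound also restricts data-dependent stopping. If an unbiased estimator $T$ with $|T|\le B$ is computed at a stopping time $\tau$, applying (4) to $T\mathbf 1\{\tau\le n\}$ gives $\sup_P\mathbb P(\tau>n)\ge\Delta^{C_0n}/B$.

The proof studies the polynomial $p(P)=\mathbb E_PT$. If the bias is small, the first derivative of $p$ approximates squared distance to a Fréchet mean. By concavity, its negative second derivative is almost an inner product. An approximate polynomial identity links the two, and it survives extrapolation to signed weights of size $R$ at a cost $R^{Cn}$. Signed laws therefore behave as if they had means obeying the triangle inequality. Placing a negative weight first on a mean $z$ of $P$, and then on $P$ itself, gives
$$(1-1/R)\,d(y,z)^2\le F_P(y)-V(P)\le(1+1/R)\,d(y,z)^2$$
up to the extrapolated error. Integrating over $y$ bounds $\Delta$. The details are in Appendices A.2 and A.3.

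**Theorem 2** (Sharpness in sample size and curvature). *There are $r_0,C_1>0$, depending on the manifold and $o$, such that the following hold on $K_r$ for all $r\le r_0$ and $n\ge2$. We have $\Delta\asymp r^2$, changing one observation changes $J_n$ by at most $2/n$, and $|\mathbb E_PJ_n-V(P)|\le(C_1r)^n$ for every law $P$. Moreover,*
$$\Delta^{C_0n}\le\beta_n\le\Delta^{n/3}. \tag{5}$$

Only the value of $C_0$ can therefore be improved in (4). The upper bound comes from continuing $V$ holomorphically to complex weights of size $1/r$; see Appendix A.4.

**Theorem 3** (Burn-in). *Let $\mathcal M$ be a compact geodesic space of diameter one.*

*(i) If $\mathcal M$ is Hilbertian, then $N_q\le2$ for all $q$.*

*(ii) Otherwise, consider any interval based on $n$ observations with coverage at least $1-\alpha$ under all product laws. Under one of these laws, its length is at least $q\Delta^{C_0n}-C_\alpha\sqrt q$ with probability at least $(1-2\alpha)/4$. Consequently*
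$$N_q\ge c_{\alpha,A}\,\frac{\log q}{\log(1/\Delta)}. \tag{6}$$
*The positive constants depend only on their subscripts.*

*(iii) On $K_r$, $N_q\asymp1+\log q/\log(1/\Delta)$, uniformly in $q$ and sufficiently small $r$. The upper bound is attained by $J_n$.*

*(iv) As $q\to\infty$, the tripod has $N_q=q^{1+o(1)}$ and the circle has $\log N_q=q^{1+o(1)}$.*

With $n=o(\log q)$ observations, every non-Hilbertian geometry thus requires intervals of length $q^{1-o(1)}$, while the oracle needs only $O(\sqrt q)$. The lower bound also applies to affine-invariant covariance matrices of growing size. Products of $q$ balls in $\mathrm{SPD}(2)$ embed as closed convex block-diagonal subsets of $\mathrm{SPD}(2q)$. Projection onto such a subset is nonexpansive, so the embedding preserves Fréchet variance.

**Comparison with the Euclidean case.** The torus experiment of Anonymous (2027) takes place in a Euclidean box. There the offline bias is $-V/n$, which for $V\asymp q$ exceeds the radius in (2) until $n$ is of order $q/\log q$. Part (i) shows that this delay is avoidable. Part (ii) shows that a growing delay is unavoidable for products of that paper's curved examples. On the whole torus, where means can be nonunique, the delay is nearly exponential. These statements are uniform over laws and do not conflict with asymptotic validity at a fixed law and dimension.

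## 4 CONCLUDING REMARKS

For a compact geodesic space, four properties are equivalent: it is Hilbertian, its Fréchet variance has an unbiased estimator, the least bias decays superexponentially, and its powers have bounded burn-in. A single quantity, the bias of the Euclidean formula, bounds from below how badly the last three fail.

We have not optimized $C_0$. The matching upper bound is proved only for small analytic balls, and (3) requires $2^n-1$ Fréchet variances, so it is practical only on short samples or blocks. The exact exponential rate of $\beta_n$ on a given spherical cap remains open.

## A THEORETICAL SUPPLEMENT

### A.1 Supporting results

Fix $o\in\mathcal M$, and let $B_s$ be the closed ball of radius $s$ about $o$.

**Proposition A.1** (Local rigidity). *There are universal $C,c>0$ with the following property. Let $0<\delta\le1$, and suppose $|\mathbb E_PT(X_1,\dots,X_n)-V(P)|\le\delta$ for every finitely supported law on $B_{27}$. Then, for every finitely supported law $P$ on $B_1$ and every $R\ge2$,*
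$$|V(P)-W(P)|\le8/R+R^{Cn}\delta^c.$$

The proof is in Appendix A.2. The next three lemmas are standard.

**Lemma A.1** (Polarization). *If $U$ is symmetric on $\mathcal M^n$ and $p(P)=\int U\,dP^{\otimes n}$, then (3), with $p$ in place of $V$, equals $U(X_1,\dots,X_n)$. The absolute coefficients in (3) sum to at most $(2e)^n$.*

*Proof.* The quantity $|I|^np(P_I)$ is the sum of $U(X_{i_1},\dots,X_{i_n})$ over $I^n$. Inclusion–exclusion retains exactly the $n!$ tuples that use every index. The absolute coefficients sum to at most $2^nn^n/n!\le(2e)^n$. □

**Lemma A.2** (From bias to coverage). *Suppose that, for each $n\ge n_0$, a statistic on $\mathcal M^n$ changes by at most $2/n$ when one argument changes, and has absolute bias at most $b_\alpha(n)/(n\sqrt q)$ at every law. Then its sum over the $q$ factors satisfies (2). In particular, bias at most $(qn)^{-1/2}$ suffices.*

*Proof.* The sum is a function of $nq$ independent variables. By the bounded-differences inequality, it deviates from its mean by more than $2\sqrt q\,b_\alpha(n)/n$ with probability at most
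$$2\exp\{-2b_\alpha(n)^2/n\}\le2\alpha^4/(n+1)^2.$$
These probabilities sum to less than $\alpha$. Adding the bias gives (2), since $A\ge3$. The last assertion follows from $b_\alpha(n)\ge\sqrt n$. □

**Lemma A.3** (Two priors). *Put $\omega=(1-2\alpha)/4$. Suppose two priors on product laws give distributions of $(X_1,\dots,X_n)$ within total variation distance $\omega$. Suppose that under prior $i\in\{0,1\}$ the target has mean $v_i$ and standard deviation at most $s$. Then an interval with uniform coverage $1-\alpha$ has, under some product law, length at least $|v_1-v_0|-2s/\sqrt\omega$ with probability at least $\omega$.*

*Proof.* By Chebyshev's inequality, under prior $i$ the interval meets $[v_i-s/\sqrt\omega,\,v_i+s/\sqrt\omega]$ with probability at least $1-\alpha-\omega$. Under prior $0$ it therefore meets both sets with probability at least $1-2\alpha-3\omega=\omega$. □

### A.2 Proof of Proposition A.1

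All measures in this proof are finitely supported in $B_{27}$. We write $\|\cdot\|$ for the total variation norm and extend $F_\eta$ linearly to signed $\eta$.

A quantity is *moderate* if its absolute value is at most $R^{Cn}$, and *negligible* if it is at most $R^{Cn}\delta^c$. The constants are universal and are changed finitely many times, so all bounds are uniform over the points and measures involved. The symbols $M$ and $\epsilon$ denote positive moderate and negligible bounds. We write $a\approx b$ for $|a-b|\le\epsilon$, and $a\preceq b$ for $a\le b+\epsilon$. Square roots and moderate multiples of negligible bounds are negligible.

We use two rules.

* **Balancing.** If $a\le\epsilon/t^2+Mt$ for all $t\in(0,1]$, then $a\preceq0$. Indeed, if $\epsilon\le R^{Cn}\delta^c$, take $t=\delta^{c/3}$.
* **Extrapolation.** If a polynomial of degree at most $2n$ is negligible on $[0,1]$, then it and its first three derivatives are negligible on $[-4R,4R]$. The same holds with "moderate" in place of "negligible".

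The second rule follows from Cauchy's estimates, because the Lagrange polynomials for the nodes $0,1/N,\dots,1$ satisfy
$$\sum_{i=0}^N|L_i(t)|\le\sum_{i=0}^N\frac{N^N(|t|+1)^N}{i!\,(N-i)!}\le\{2e(|t|+1)\}^N,\qquad t\in\mathbb C. \tag{A.1}$$

Call $m$ a *near-mean* of a law $P$ if $F_P(m)\le V(P)+\delta$. If $P$ is supported in $B_s$ with $s\ge1$, then $F_P(m)\le s^2+1\le4s^2$, so $m\in B_{3s}$. For a geodesic $\gamma$ from $z$ to $y$, the triangle inequality shows that $\gamma(t)$ is an exact mean of $(1-t)\delta_z+t\delta_y$, whose variance is $t(1-t)d(y,z)^2$.

For signed $\nu$ of mass one, define
$$p(\nu)=\int T\,d\nu^{\otimes n},\qquad f_x(\nu)=p(\nu)+Dp(\nu)[\delta_x-\nu].$$
Both are polynomials of degree at most $n$ in the weights. On probability measures $p$ is bounded by a universal constant, so $f_x$ is moderate there. If $\|\nu\|\le4R$, the Jordan decomposition gives laws $P_0,P_1$ on its support with
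$$\nu=(1-\theta)P_0+\theta P_1,\qquad 1\le\theta\le4R. \tag{A.2}$$
By extrapolation, $p(\nu)$ and $f_x(\nu)$ are then moderate.

*Step 1. First derivatives are squared distances.* Let $P,Q$ be laws and let $m\in B_{27}$ be a near-mean of $P$. Concavity and evaluation at $m$ give
$$tV(Q)\le V\{(1-t)P+tQ\}-(1-t)V(P)\le tF_Q(m)+\delta.$$
By the bias bound and Taylor's theorem, the middle expression is $t\int f_x(P)\,dQ(x)+O(\delta+Mt^2)$. Balancing yields
$$V(Q)\preceq\int f_x(P)\,dQ(x)\preceq F_Q(m).$$
Taking $Q=\delta_x$ gives $f_x(P)\preceq d(x,m)^2$, and in particular $f_m(P)\preceq0$. Taking $Q=(1-t)\delta_m+t\delta_x$ then gives $t(1-t)d(x,m)^2\preceq tf_x(P)$. Balancing again, we obtain
$$f_x(P)\approx d(x,m)^2,\qquad x\in B_{27}. \tag{A.3}$$

*Step 2. Second derivatives are inner products.* For $z\in B_{27}$, define the symmetric bilinear form
$$G_z(\eta,\xi)=-\tfrac12D^2p(\delta_z)\big[\eta-\eta(\mathcal M)\delta_z,\ \xi-\xi(\mathcal M)\delta_z\big].$$
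The polynomial $p\{(1-t)\delta_z+t\delta_x\}-t(1-t)d(x,z)^2$ is negligible on $[0,1]$. Differentiating twice gives
$$G_z(\delta_x,\delta_x)\approx d(x,z)^2. \tag{A.4}$$

For laws $P,Q$, apply concavity of $V$ to $\delta_z+t(P-\delta_z)$, $\delta_z+t(Q-\delta_z)$ and their midpoint. Replace $V$ by $p$ and expand at $t=0$. The constant and linear terms cancel, leaving
$$\tfrac14t^2D^2p(\delta_z)[P-Q,P-Q]\le4\delta+Mt^3.$$
Every $\eta-\eta(\mathcal M)\delta_z$ has the form $a(P-Q)$ with $0\le a\le\|\eta\|$. Balancing therefore gives
$$G_z(\eta,\eta)\ge-\epsilon\|\eta\|^2\qquad\text{for every signed }\eta. \tag{A.5}$$

For $y,z\in B_9$ and $\eta$ of moderate norm, define the polynomial
$$g_{\eta,z,y}(t)=\int f_x\{(1-t)\delta_z+t\delta_y\}\,d\eta(x).$$
Let $\gamma$ be any geodesic from $z$ to $y$. Equation (A.3) and direct differentiation of $f_x$ give, respectively,
$$g_{\eta,z,y}(t)\approx F_\eta(\gamma(t))\ \text{ on }[0,1],\qquad g_{\eta,z,y}'(0)=-2G_z(\eta,\delta_y). \tag{A.6}$$
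In particular, by extrapolation,
$$F_\eta\approx0\text{ on }B_{27}\quad\Longrightarrow\quad G_z(\eta,\delta_y)\approx0\text{ for all }y,z\in B_9. \tag{A.7}$$

*Step 3. Extend to signed laws.* Let $\nu$ have mass one, support in $B_3$ and norm at most $4R$. With $P_0,P_1,\theta$ from (A.2), put $P_\tau=(1-\tau)P_0+\tau P_1$. For $\tau\in[0,1]$, choose a near-mean $m_\tau\in B_9$ of $P_\tau$. Using the Lagrange polynomials with $N=n$, set
$$\eta_\tau=\sum_{i=0}^nL_i(\tau)\,\delta_{m_{i/n}},\qquad|\tau|\le4R.$$
These measures have moderate norm by (A.1). Interpolation is exact for the polynomial $\tau\mapsto f_x(P_\tau)$, so (A.3) gives
$$f_x(P_\tau)\approx F_{\eta_\tau}(x),\qquad x\in B_{27},\ |\tau|\le4R.$$

For $\tau\in[0,1]$, another use of (A.3) shows that $\eta_\tau-\delta_{m_\tau}$ satisfies the hypothesis of (A.7). Integrate the conclusion of (A.7) in $y$ against $\eta_\tau+\delta_{m_\tau}$. Together with (A.4) and (A.3), this gives
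$$G_z(\eta_\tau,\eta_\tau)\approx G_z(\delta_{m_\tau},\delta_{m_\tau})\approx d(z,m_\tau)^2\approx f_z(P_\tau),\qquad z\in B_9.$$
The first and last expressions are polynomials in $\tau$ of degree at most $2n$. Extrapolate to $\tau=\theta$ and write $\eta=\eta_\theta$. Then
$$f_z(\nu)\approx F_\eta(z)\approx G_z(\eta,\eta),\qquad z\in B_9. \tag{A.8}$$
By (A.5), $0\preceq f_z(\nu)$. Setting $\rho_z(\nu)=\max\{f_z(\nu),0\}^{1/2}$, we have
$$f_z(\nu)\approx\rho_z(\nu)^2. \tag{A.9}$$

*Step 4. Recover the triangle inequality.* Keep $\nu$ and $\eta$ from Step 3. Let $y,z\in B_3$, put $\ell=d(y,z)$, and let $\gamma\subset B_9$ be a geodesic from $z$ to $y$. Write $g=g_{\eta,z,y}$. Equations (A.6) and (A.8) give $g(t)\approx G_{\gamma(t)}(\eta,\eta)$.

Fix $t\le1/2$. The polynomials $u\mapsto g\{t+(1-t)u\}$ and $g_{\eta,\gamma(t),y}(u)$ both approximate $F_\eta$ along the remaining part of $\gamma$. Comparing their derivatives at zero gives
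$$g'(t)\approx-2G_{\gamma(t)}(\eta,\xi),\qquad \xi=\delta_y/(1-t).$$
For $t>1/2$, moving towards $z$ gives the same relation with $\xi=-\delta_z/t$. In both cases $\|\xi\|\le2$, and (A.4) gives $G_{\gamma(t)}(\xi,\xi)\approx\ell^2$.

Apply (A.5) to $\eta+\lambda\xi$. For one negligible $\epsilon>0$,
$$\{g(t)+\epsilon\}-\lambda g'(t)+\lambda^2(\ell^2+\epsilon)>0\qquad\text{for all }\lambda\in\mathbb R,\ t\in[0,1].$$
Hence $g+\epsilon>0$ and $g'^2\le4(g+\epsilon)(\ell^2+\epsilon)$. The function $\sqrt{g+\epsilon}$ is therefore Lipschitz with constant $\sqrt{\ell^2+\epsilon}$. Comparing its endpoints and using (A.6), (A.8) and (A.9),
$$\rho_z(\nu)\preceq\rho_y(\nu)+d(y,z). \tag{A.10}$$

*Step 5. Compute boundary values.* Now let $P$ be a law on $B_1$, let $z\in B_3$ be a near-mean, let $y\in B_1$, and put $\ell=d(y,z)\le4$. For $a+b+s>0$, define
$$\nu=\frac{aP+b\delta_z+s\delta_y}{a+b+s},\qquad H(a,b,s)=(a+b+s)\,p(\nu).$$
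Direct differentiation gives $\partial_bH=f_z(\nu)$ and $\partial_sH=f_y(\nu)$.

For $\lambda\in[0,1]$, the variance of $(1-\lambda)\delta_z+\lambda P$ lies between $\lambda V(P)$ and $\lambda F_P(z)$. Thus $p\{(1-\lambda)\delta_z+\lambda P\}\approx\lambda V(P)$. Extrapolation to $\lambda=\pm R$ gives
$$H(a,\,1/R-a,\,0)\approx aV(P),\qquad a=\pm1. \tag{A.11}$$

Next let $s\ge4$, and let $(a,b)$ be $(1,1/R-1)$ or $(-1,0)$. Then $\nu=\delta_y+u\chi$, where $u=1/(a+b+s)$ and $\chi=a(P-\delta_y)+b(\delta_z-\delta_y)$. Since $\|\chi\|\le4$, the polynomial $u\mapsto p(\delta_y+u\chi)$ is moderate on $[0,1]$. Taylor's theorem at zero, followed by (A.3) for the law $\delta_y$, gives
$$\begin{aligned}H(a,b,s)&=\int f_x(\delta_y)\,d(aP+b\delta_z+s\delta_y)(x)+O(M/s)\\&=aF_P(y)+b\ell^2+O(s\epsilon+M/s).\end{aligned} \tag{A.12}$$

*Step 6. Integrate along two segments.* On each segment below, the unnormalized measure has total mass at least $1/R$ and negative mass at most one. Hence $\|\nu\|\le1+2R$, and Steps 3 and 4 apply.

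On the segment from $(1,1/R-1,0)$ to $(1,1/R-1,s)$, (A.9) gives $\partial_sH\ge-\epsilon$. By (A.11) and (A.12),
$$F_P(y)-V(P)\ge(1-1/R)\ell^2-O(s\epsilon+M/s).$$

Put $b=1+1/R$, and parametrize the segment from $(-1,b,0)$ to $(-1,0,s)$ by $[0,1]$. The $\rho$'s are moderate, so (A.9) and (A.10) bound the derivative of $H$ along it by
$$sf_y(\nu)-bf_z(\nu)\ge s\rho_y^2-b(\rho_y+\ell)^2-s\epsilon\ge-\frac{bs}{s-b}\,\ell^2-s\epsilon.$$
The last inequality minimizes a quadratic in $\rho_y$. Since $bs/(s-b)=b+O(1/s)$, equations (A.11) and (A.12) give
$$F_P(y)-V(P)\le(1+1/R)\ell^2+O(s\epsilon+M/s).$$

Balancing with $s=4/t$ yields
$$|F_P(y)-V(P)-d(y,z)^2|\preceq16/R.$$
Integrate in $y$ against $P$. Since $\int F_P\,dP=2W(P)$ and $F_P(z)\approx V(P)$, we obtain $|W(P)-V(P)|\preceq8/R$. □

### A.3 Proof of Theorem 1

*Step 1. Identify the equality case.* In a Hilbertian space, $V=W$ for finitely supported laws, so $d(X_1,X_2)^2/2$ is unbiased.

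Conversely, suppose $V=W$ for all such laws. Then $W$ is concave, so $\iint d^2\,d\chi\,d\chi\le0$ for every finitely supported $\chi$ of mass zero. By Schoenberg (1938), this condition is equivalent to isometric embeddability in a Hilbert space. Geodesics are mapped to segments, so the image is convex.

*Step 2. Prove (4).* Suppose $\Delta>0$. Here $\mathcal M=B_1$, and the constant estimator $1/2$ shows that $\beta_n\le1/2$. For $\delta\in(\beta_n,1]$, apply Proposition A.1 with $R=16/\Delta\le\Delta^{-5}$. Taking the supremum over $P$ gives
$$\Delta^2\le\Delta/2\le\Delta^{-5Cn}\delta^c.$$
Letting $\delta\downarrow\beta_n$ proves (4) with $C_0=(5C+2)/c$.

*Step 3. Prove (ii).* Suppose $T$ is unbiased, and let $P$ be finitely supported. Rescale $d$, and correspondingly $T$, so that $P$ is supported in $B_1$. In Proposition A.1, let $\delta\downarrow0$ and then $R\to\infty$. This gives $V(P)=W(P)$, and Step 1 applies. □

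### A.4 Proof of Theorem 2

Constants in this proof depend on the manifold and $o$, and $r$ is sufficiently small.

*Step 1. Expand the loss.* In normal coordinates at $o$, the squared distance is $|x-m|^2+E(x,m)$, with $E$ analytic near zero. The Gauss lemma gives $E(x,0)=0$ and $\nabla_mE(x,0)=0$. By symmetry, every monomial of $E$ has degree at least two in each of $x$ and $m$.

Identify $K_r$ with $\{|x|\le1/2\}$ through $x\mapsto\operatorname{Exp}_o(rx)$. Its squared distance is
$$(x-m)\cdot(x-m)+e_x(m),\qquad e_x(m)=r^{-2}E(rx,rm),$$
where the dot product is extended bilinearly to complex vectors. For some $a>0$ and all complex $|m|\le4a/r$,
$$\|\nabla^2e_x(m)\|\le Cr^2,\qquad|\nabla e_x(m)|\le Cr^2|m|,\qquad|e_x(m)|\le Cr^2|m|^2. \tag{A.13}$$

*Step 2. Continue the variance to complex weights.* Let $2\le S\le a/r$. Let $\nu$ be a finitely supported complex measure on $K_r$ with mass one and $\|\nu\|<S$, and put $\bar x=\int x\,d\nu$. Critical points of $F_\nu$ solve
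$$m=\bar x-\tfrac12\int\nabla e_x(m)\,d\nu(x).$$
By (A.13), the right side maps $\{|m|\le2S\}$ into itself with Lipschitz constant at most $1/2$. Its unique fixed point $m(\nu)$ is a uniform limit of holomorphic iterates, so it is holomorphic in the weights. It satisfies $|m(\nu)-\bar x|\le Cr^2S^2$. The critical value is
$$\frac12\iint|x-x'|^2\,d\nu\,d\nu+\Psi(\nu),\qquad\Psi(\nu)=(m-\bar x)\cdot(m-\bar x)+\int e_x(m)\,d\nu,$$
with $m=m(\nu)$. Thus $|\Psi(\nu)|\le Cr^2S^3$ and $\Psi(\delta_o)=0$.

For a probability measure $P$, this critical value equals $V(P)$. Indeed, at a minimizer $m$ over the convex ball, $\langle\nabla F_P(m),\operatorname{Log}_mx\rangle\ge0$ for all $x\in K_r$. Averaging over $P$ gives $-\frac12|\nabla F_P(m)|^2\ge0$. The minimizer is therefore critical and equals $m(P)$.

*Step 3. Expand in kernels.* Expand $\Psi(\delta_o+h)=\sum_{l\ge1}\Psi_l(h)$ into homogeneous polynomials on measures of mass zero. Cauchy's estimate gives
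$$|\Psi_l(h)|\le Cr^2S^3\{\|h\|/(S-1)\}^l.$$
By polarization, the norm of the associated symmetric $l$-linear form is larger by a factor at most $l^l/l!\le e^l$. Let $u_l(x_1,\dots,x_l)$ be its value at $(\delta_{x_1}-\delta_o,\dots,\delta_{x_l}-\delta_o)$. Taking $S=2$ for $l\le2$ and $S=a/r$ for $l\ge3$ gives, for finitely supported $P$,
$$V(P)=\frac12\iint|x-x'|^2\,dP\,dP+\sum_{l\ge1}\int u_l\,dP^{\otimes l},\qquad\|u_l\|_\infty\le(Cr)^{\max(2,\,l-1)}. \tag{A.14}$$

*Step 4. Bound the jackknife.* Truncate (A.14) at $l=n\ge2$, and let $U_n$ be the corresponding sum of U-statistics. The omitted terms are at most $2(Cr)^n$ in absolute value. Lemma A.1 gives
$$|\mathbb E_PU_n-V(P)|\le2(Cr)^n,\qquad|J_n-U_n|\le2(2eCr)^n.$$
This proves the bias bound for finitely supported laws. It extends to all laws because $J_n$ is continuous and $V$ is weakly continuous.

Changing one observation changes $U_n$ by at most
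$$n^{-1}\Big(1+2\sum_ll\|u_l\|_\infty\Big)\le\frac{3}{2n}.$$
Also $|J_n-U_n|\le1/(4n)$ for all $n\ge2$ when $r$ is small. Hence $J_n$ changes by at most $2/n$.

*Step 5. Determine $\Delta$.* The case $n=2$ gives $\Delta\le(C_1r)^2$. Choose orthonormal $u,v$ at $o$ spanning a plane of curvature $\kappa\ne0$. On this plane, the classical expansion of squared distance (see Pennec, 2019) reads
$$E(x,m)=-\tfrac\kappa3\{|x|^2|m|^2-(x\cdot m)^2\}+O\{(|x|+|m|)^5\}.$$
Let $P$ be uniform on $\{\pm u/2,\pm v/2\}$. Then $m(P)=0$, so $V(P)=1/4$, whereas $W(P)=1/4-\kappa r^2/192+O(r^3)$. Hence $\Delta\asymp r^2$, and $C_1r\le\Delta^{1/3}$ for small $r$. With Theorem 1, this proves (5). □

### A.5 Proof of Theorem 3

*Step 1. Hilbertian spaces.* For $n\ge2$, the average of $d(X_i,X_j)^2/2$ over distinct pairs is unbiased. It changes by at most $1/n$ with one observation. Lemma A.2 gives (i).

*Step 2. Match moments.* We use the duality argument of Lepski et al. (1999). For finite $S\subset\mathcal M$, let $\beta_n(S)$ be the uniform distance from $V$ to the polynomials of degree at most $n$ on the simplex of laws on $S$. The infimum defining $V$ still ranges over $\mathcal M$.

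Each such polynomial is the expectation of a symmetric kernel on $S^n$. The optimal kernels are bounded by $2(2e)^n$, by Lemma A.1. Extend them by zero and take a pointwise cluster point as $S$ increases, using Tychonoff's theorem. This shows that $\beta_n\le\sup_S\beta_n(S)$. Since $\beta_n>0$, we can choose $S$ with $2\beta_n(S)\ge\beta_n$.

The Hahn–Banach and Riesz theorems give a signed measure of norm one on the simplex that annihilates these polynomials and integrates $V$ to $\beta_n(S)$. It annihilates constants, so it equals $(\pi_1-\pi_0)/2$ for probability measures $\pi_0,\pi_1$. By Theorem 1,
$$\int P^{\otimes n}\,d\pi_0=\int P^{\otimes n}\,d\pi_1,\qquad\int V\,d\pi_1-\int V\,d\pi_0\ge\Delta^{C_0n}.$$

Draw $P_1,\dots,P_q$ independently from $\pi_i$. The two data distributions coincide, and under each prior the target has standard deviation at most $\sqrt q$. Lemma A.3 gives the length bound in (ii).

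If $N_q$ is finite, apply this bound to (2) at $n=N_q$. Since $b_\alpha(n)/n$ is bounded,
$$\log q\le2C_0N_q\log(1/\Delta)+C_{\alpha,A}.$$
As $N_q\log(1/\Delta)\ge\log2$, this proves (6).

*Step 3. Small balls.* For small $r$, we have $\sqrt n\,(C_1r)^n\le r^{n/2}$ for all $n\ge2$. Theorem 2 and Lemma A.2 therefore apply from
$$n_0=\max\{2,\lceil\log q/\log(1/r)\rceil\}.$$
Together with (6), $N_q\ge1$ and $\Delta\asymp r^2$, this proves (iii).

*Step 4. Upper bounds for the tripod and circle.* We use the empirical Fréchet variance, which changes by at most $1/n$ with one observation.

On the tripod, let $|x|$ be the distance to the branch point. Put $s_k(x)=|x|$ on leg $k$ and $s_k(x)=-|x|$ elsewhere. For $m$ on leg $k$, $d(x,m)^2=\{s_k(x)-|m|\}^2$. At most one of the three expectations $\mathbb Es_k(X)$ is positive, so
$$V(P)=\mathbb E|X|^2-\sum_{k=1}^3\{\mathbb Es_k(X)\}_+^2. \tag{A.15}$$
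The derivative of $u\mapsto u_+^2$ is $2$-Lipschitz, so the absolute bias is at most $3/(4n)$. Lemma A.2 gives $N_q\le q$.

On the circle, the losses are $2$-Lipschitz. Cut the circle to $[0,2)$, and let $\Phi$ and $\Phi_n$ be the population and empirical distribution functions. The absolute bias is at most $2\int_0^2\mathbb E|\Phi_n-\Phi|\le2/\sqrt n$. Lemma A.2 gives $N_q\le\lceil e^{4q}\rceil$.

*Step 5. Lower bounds for the tripod and circle.* Give the tips of the tripod the weights $(1/2+t,\,1/4-t/2,\,1/4-t/2)$. For small $|t|$, (A.15) gives $V(P_t)=1/4-t_+^2$.

Give three equally spaced points of the circle the weights $(1/3+2t,\,1/3-t,\,1/3-t)$. The Fréchet variance is the least Euclidean variance over the three ways of cutting the circle between them. Hence
$$V(P_t)=\tfrac49\min\{\tfrac23-2t,\ \tfrac23+t-9t^2\}.$$
In both examples $V(P_t)$ is Lipschitz in $t$, and
$$V(P_t)=a_0+a_1t-a_2t_+^k+o(|t|^k),\qquad a_2>0,$$
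with $k=2$ for the tripod and $k=1$ for the circle.

Fix $L\ge1$. Since $t_+^k$ is not a polynomial on $[-1,1]$, the duality in Step 2 gives two priors on this interval with equal moments up to order $L$ and different means of $t_+^k$. Scale them by $h$, where $nh^2=q^{-3/(L+1)}$, and draw the $q$ parameters independently. For large $q$, uniformly in $n$, the means of the target differ by at least $c_Lqh^k$. Its standard deviations are $O(\sqrt q\,h)=O(\sqrt{q/n})$.

Write $dP_t/dP_0=1+t\phi$, where $\phi$ is bounded and centred under $P_0$. The coefficient of $t^l$ in $\prod_{i\le n}\{1+t\phi(X_i)\}$ has $L^2$ norm $\binom nl^{1/2}\|\phi\|_2^l$. The terms with $l\le L$ cancel between the two priors. The total variation distance between the data distributions is therefore at most
$$q\sum_{l>L}(h\sqrt n\,\|\phi\|_2)^l=O_L(q^{-1/2}).$$
By Lemma A.3, validity of (2) at time $n$ requires $qh^k\le C\{q\log(n+1)/n\}^{1/2}$, with $C$ depending on $L$, $\alpha$ and $A$. Equivalently,
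$$q^{1-3k/(L+1)}\le C^2\,n^{k-1}\log(n+1).$$
Take $n=N_q$. Since $L$ is arbitrary, this and Step 4 prove (iv). □
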